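# Robust Discrete Arc Sizing for Potential Networks of Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust discrete arc sizing asks for the cheapest pipe sizes with which a passive potential network can transport every balanced load within given node capacities. We give an approximation scheme for this problem on networks of bounded treewidth, for potential functions that grow at least linearly and at most polynomially. The computed sizing costs no more than an optimal one, and in every scenario it meets the potential bounds up to a fraction $\varepsilon$ of their overall range. For fixed treewidth $w$, the run time is $\exp((\lambda/\varepsilon)^{O(w)})$ times a polynomial, where $\lambda$ is logarithmic in the network size and in the spread of the pipe throughputs. This is quasi-polynomial for fixed $\varepsilon$ and polynomial spread. Under the exponential time hypothesis, the exponent $O(w)$ has the optimal order. Checking a given sizing up to the same tolerance takes fully polynomial time. The proofs rest on a stability theorem for arbitrary topologies: in a robustly feasible network, relative errors in the pipe laws are amplified by at most $O(\lambda)$.

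*Key words and phrases.* Discrete arc sizing, Potential networks, Robust optimization, Treewidth, Approximation schemes.

## 1. Introduction

The pipes of a gas, hydrogen, or water network are chosen long before its loads are known. A common requirement is therefore that the network can transport all balanced loads within prescribed capacities at its entries and exits. The resulting design problem combines discrete decisions, nonlinear physics, and infinitely many scenarios.

Robinius et al. (2019) treat this problem on trees. Under conditions on the potential bounds, they replace the scenario set by quadratically many scenarios and obtain a mixed-integer linear program. Their argument uses that the flows in a tree do not depend on the arc sizes. Once the network has a cycle, both the flows and the critical scenarios change with the sizing.

Much less is known for networks with cycles, even if the sizing is fixed. In the gas literature, this special case is called validation of a booking. It can be done in polynomial time on trees and for linear potential functions (Labbé et al. 2020), and for gas flow on a single cycle (Labbé et al. 2021). In general, it is coNP-hard (Thürauf 2022). The monotonicity results of Vuffray et al. (2015) reduce the scenario set on any graph, but they require unlimited supply at the entries. For robust design on general graphs, Thürauf et al. (2024) develop an exact adversarial method, which solves a sequence of nonconvex problems to global optimality. To our knowledge, no approximation scheme is known for robust discrete arc sizing with several entries and exits on networks with cycles.

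Bounded treewidth is a natural next step, since it allows arbitrarily many cycles and includes cactus, outerplanar, and series-parallel networks. Dynamic programming for pipe sizes on trees goes back to Rothfarb et al. (1970). Bienstock and Muñoz (2018) approximate polynomial optimization problems of bounded treewidth by discretization. Two obstacles prevent a direct use of such methods here.

First, the problem has the form "there is a sizing such that for all scenarios". A partial sizing must therefore be described by the *set* of boundary states that it can produce. A grid of polynomial size leads to exponentially many such sets, so the grid has to be far coarser. Second, rounding to a coarse grid violates the physical equations throughout the network. In general, the accumulated error in the potentials can exceed their whole admissible range.

Our main observation is that this accumulation cannot happen in a network that is feasible for all scenarios. We assume that the potential functions grow at least linearly and at most like a fixed power. Let the network have $n$ nodes and $m$ arcs, let $U$ bound the ratio between the throughputs of the available pipes, and put $\lambda=\lceil\log_2(n^2mU)\rceil$. We prove the following results.

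1. In a robustly feasible network of any topology, small relative errors $\alpha$ in all arc equations change every potential difference by $O(\alpha\lambda)$ times the admissible range (Theorem 3.3).
2. For fixed treewidth $w$, we compute a sizing of at most optimal cost that is feasible up to a tolerance $\varepsilon$, in time $\exp((\lambda/\varepsilon)^{O(w)})$ times a polynomial. Catalogs, costs, and potential bounds are arbitrary. A given sizing is validated up to the tolerance in time $(\lambda/\varepsilon)^{O(w)}$ times a polynomial (Theorem 4.7).
3. Unless P = NP, the sizing task has no fully polynomial algorithm, already for treewidth five. Under the exponential time hypothesis, the exponent of $1/\varepsilon$ must grow linearly with $w$. Both statements hold for the quadratic gas law (Theorem 5.2).

For a common power law and common potential bounds, we also obtain results without any violation of the bounds (Corollary 4.8). One of them concerns a variant of the capacity maximization problem of Schewe et al. (2020).

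Several of our tools are borrowed. The stability proof adapts the level set iteration of De Giorgi (1957) and capacity estimates of the kind treated by Maz'ya (2011). Related logarithmic effects in linear networks appear in Ding and Peres (2013) and Schild et al. (2018). Sets of boundary states are standard for quantified problems of bounded treewidth (Chen 2004), and geometric rounding along decompositions of logarithmic depth is used by Lampis (2014). Our lower bound encodes conflicts by antipodal points, an idea known from geometric diameter problems (Fleischer and Xu 2011).

Section 2 introduces the model, and Section 3 proves the stability theorem. The approximation scheme follows in Section 4 and the lower bounds in Section 5. Section 6 lists open questions.

## 2. Modeling and Basic Results

### 2.1. Potential Networks

Let $G=(V,A)$ be a connected digraph without loops, with $n\ge2$ nodes and $m$ arcs. For $f\in\mathbb R^V$ and $a=(u,v)$, we write $\nabla_af=f_u-f_v$. We also put $f(X)=\sum_{v\in X}f_v$ and $\operatorname{osc}f=\max f-\min f$. The net outflow of $q\in\mathbb R^A$ at a node $v$ is $(\operatorname{div}q)_v$. We repeatedly use the identity
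$$\sum_{v\in V}(\operatorname{div}q)_vf_v=\sum_{a\in A}q_a\nabla_af.$$

Each arc has a finite catalog $D_a$ of sizes with costs $c_{a,d}$. Each size has a continuous, strictly increasing, and odd potential function $\psi_a(d,\cdot)$.

**Assumption 2.1.** There is a fixed integer $r\ge2$ such that all potential functions satisfy
$$\theta\,\psi_a(d,q)\le\psi_a(d,\theta q)\le\theta^r\psi_a(d,q),\qquad \theta\ge1,\ q\ge0.$$

This assumption is in force throughout, and constants in $O(\cdot)$ may depend on $r$. The inverse $g=g_{a,d}$ of $\psi_a(d,\cdot)$ is defined on $\mathbb R$ and satisfies
$$\theta^{1/r}g(y)\le g(\theta y)\le\theta g(y),\qquad\theta\ge1,\ y\ge0.\tag{1}$$
In particular, $g$ is subadditive on $[0,\infty)$. If the sizing is fixed, we write $g_a$.

**Example 2.2 (Hydrogen Transport Networks).** Potentials are squared pressures, and $\psi_a(d,q)$ is proportional to $\mu(d,q)\,q|q|/d^5$, where $\mu$ is the friction factor. Assumption 2.1 holds with $r=2$ if $\mu$ does not depend on $q$. It also holds if, for $q>0$, the factor $\mu$ is nonincreasing and $q\mu$ is nondecreasing. The Hazen–Williams law for water and the linear law for DC power flow are covered as well.

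### 2.2. Robust Discrete Arc Sizing

Every node has capacities $\underline b_v\le0\le\bar b_v$ and potential bounds $\underline\pi_v\le\bar\pi_v$. As in Robinius et al. (2019), the scenario set is
$$B=\{b\in\mathbb R^V: b(V)=0,\ \underline b\le b\le\bar b\}.$$
For a fixed sizing and a balanced vector $b$, the system
$$\operatorname{div}q=b,\qquad q_a=g_a(\nabla_a\pi),\quad a\in A,\tag{2}$$
has a solution, which is unique up to adding a constant to $\pi$; see Collins et al. (1978). We denote its potentials by $\pi(b)$. The map from potentials modulo constants to balanced vectors is thus a continuous bijection between spaces of dimension $n-1$. By invariance of domain, the differences of $\pi(b)$ depend continuously on $b$.

Let $\Delta=\max_v\bar\pi_v-\min_v\underline\pi_v$, and assume $\Delta>0$.

**Definition 2.3.** A sizing is *$\varepsilon$-feasible* if, for every $b\in B$, System (2) has a solution with $\underline\pi_v-\varepsilon\Delta\le\pi_v\le\bar\pi_v+\varepsilon\Delta$ for all $v$. It is *feasible* if it is $0$-feasible.

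Since potentials can be shifted, $\varepsilon$-feasibility is equivalent to
$$\pi_u(b)-\pi_v(b)\le\bar\pi_u-\underline\pi_v+2\varepsilon\Delta,\qquad u,v\in V,\ b\in B;\tag{3}$$
cf. Labbé et al. (2020). The arc sizing problem asks for a feasible sizing of minimum cost. We assume $\max_v\underline\pi_v\le\min_v\bar\pi_v$, because otherwise the zero scenario makes every sizing infeasible.

Until the end of Section 4, we choose units such that
$$\min_v\underline\pi_v=0,\qquad\max_v\bar\pi_v=1,\qquad 1\le g_{a,d}(1)\le U\quad\text{for all }a,d,$$
where $U$ is an integer. The number $g_{a,d}(1)$ is the *throughput* of a pipe under the full potential range. We put $\lambda=\lceil\log_2(n^2mU)\rceil$ and let $1/\varepsilon$ be a positive integer. All data are rational. We assume that $g_{a,d}$ can be evaluated at rational points to $j$ binary digits in time polynomial in $j$ and the input length. This holds for power laws with a fixed rational exponent.

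**Lemma 2.4.** *If a sizing is not $\varepsilon$-feasible, there are $b\in B$, a solution of (2) with $\pi\in[-1,2]^V$, and nodes $u,v$ with $\pi_u=\bar\pi_u+\varepsilon$ and $\pi_v=\underline\pi_v-\varepsilon$.*

*Proof.* The function
$$b\mapsto\max_u(\pi_u(b)-\bar\pi_u)+\max_v(\underline\pi_v-\pi_v(b))$$
is continuous on the convex set $B$. It is nonpositive at zero and exceeds $2\varepsilon$ somewhere. Take a scenario at which it equals $2\varepsilon$, and shift the potentials so that both maxima equal $\varepsilon$. □

We call such a solution, together with $u$ and $v$, a *witness*.

## 3. Stability of Robustly Feasible Networks

In this section, the graph is arbitrary and the sizing is fixed. We assume that
$$\operatorname{osc}\pi(b)\le1\quad\text{for all }b\in B,\tag{4}$$
which holds for every feasible sizing. We show that every approximate solution of (2) is then close to the exact one.

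Feasibility of a single scenario would not suffice. On a path with unit linear laws and potentials $0,1,0,1,\dots$, a relative error $\alpha$ on every second arc moves the last potential by an amount of order $\alpha m$.

Define
$$\mathcal E(f)=\sum_{a\in A}|\nabla_af|\,g_a(|\nabla_af|),$$
and let $b^+$ and $b^-$ be the positive and negative parts of $b$. The first lemma uses that $B$ contains all balanced parts of its scenarios.

**Lemma 3.1.** *Let $b\in B$, and let $f\in[0,1]^V$ equal $1$ on $X$ and $0$ on $Y$. Then*
$$\min\{b^+(X),b^-(Y)\}\le4\mathcal E(f),\qquad\min\{b^-(X),b^+(Y)\}\le4\mathcal E(f).$$

*Proof.* Let $M$ be the first minimum. Some scenario in $B$ injects $M$ units in $X$, withdraws them in $Y$, and vanishes elsewhere. Its solution $(q,\pi)$ satisfies $\sum_aq_a\nabla_af=M$ and, by (4), $\sum_aq_a\nabla_a\pi\le M$.

The arcs with $|\nabla_af|\le|\nabla_a\pi|/2$ therefore contribute at most $M/2$ to the first sum. On all other arcs, (1) gives $|q_a|\le2g_a(|\nabla_af|)$. Hence $M\le M/2+2\mathcal E(f)$. For the second claim, exchange $X$ and $Y$ and use $1-f$. □

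The next lemma is a discrete Caccioppoli inequality.

**Lemma 3.2.** *Let $(q,\pi)$ solve (2) for $b\in B$, and let $f\in[0,1]^V$. Then*
$$\sum_{a=(u,v):\,f_u=f_v=1}q_a\nabla_a\pi\le\sum_v|b_v|f_v^2+4\mathcal E(f).$$

*Proof.* Shift $\pi$ into $[-1/2,1/2]^V$. For $a=(u,v)$, put $s_a=\sqrt{(f_u^2+f_v^2)/2}$. Then
$$\nabla_a(f^2\pi)=s_a^2\nabla_a\pi+\frac{\pi_u+\pi_v}{2}(f_u+f_v)\nabla_af,$$
and $f_u+f_v\le2s_a$. Let $Q=\sum_as_a^2q_a\nabla_a\pi$. Multiplying by $q_a$ and summing gives
$$Q\le\frac12\sum_v|b_v|f_v^2+\sum_as_a|q_a||\nabla_af|.$$
The arcs with $|\nabla_af|\le s_a|\nabla_a\pi|/2$ contribute at most $Q/2$ to the last sum. On the other arcs, $0<s_a\le1$, and (1) gives $s_a|q_a|\le2g_a(|\nabla_af|)$. Thus $Q\le\sum_v|b_v|f_v^2+4\mathcal E(f)$. Since all terms of $Q$ are nonnegative, the claim follows. □

We now apply both lemmas to the level sets of the error in the potentials.

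**Theorem 3.3.** *Suppose that Assumption 2.1 and (4) hold. Let $0<\alpha\le1/(4r)$ and $0\le\beta\le\alpha/(4mn^2)$. If $\operatorname{div}q'=b\in B$ and*
$$|q'_a-g_a(\nabla_a\pi')|\le\alpha|g_a(\nabla_a\pi')|+\beta,\qquad a\in A,$$
*then $\operatorname{osc}(\pi'-\pi(b))\le3072\,r\lambda\alpha$.*

*Proof.* Let $(q,\pi)$ solve (2) for $b$, and put $z=\pi'-\pi$ and $M=b^+(V)$. Shift $\pi'$ so that zero is a value of $z$ and a weighted median, that is,
$$|b|(\{z\le0\})\ge M,\qquad |b|(\{z\ge0\})\ge M.$$
Set $\eta=2r\alpha\le1/2$ and $h=192\eta$. For $\theta\in\mathbb R$, define
$$f^\theta_v=\min\Big\{1,\max\Big\{0,\frac{z_v-\theta}{h}\Big\}\Big\},\qquad W(\theta)=\sum_{a=(u,v):\,z_u,z_v\ge\theta}q_a\nabla_a\pi.$$
The function $W$ is nonincreasing, and $W\le mU$ by (4).

*Step 1: Bounding $W$ by $\mathcal E$.* Let $\theta\ge0$, $X=\{z\ge\theta+h\}$, and $Y=\{z\le\theta\}$. Since $b^+(Y)+b^-(Y)\ge M$, we have $b^+(X)\le M-b^+(Y)\le b^-(Y)$. In the same way, $b^-(X)\le b^+(Y)$. Lemma 3.1 thus yields $|b|(X)\le8\mathcal E(f^\theta)$. Lemma 3.2, applied to $f^{\theta+h}$, now gives
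$$W(\theta+2h)\le8\mathcal E(f^\theta)+4\mathcal E(f^{\theta+h}).\tag{5}$$

*Step 2: Bounding $\mathcal E$ by $W$.* Let $f=f^\theta$. In this step, we only consider arcs with $\nabla_af\ne0$. Put
$$y_a=\max\{|\nabla_a\pi|,|\nabla_a\pi'|\}>0,\qquad\sigma_a=|\nabla_az|/y_a\le2.$$
Then $|\nabla_af|\le\sigma_ay_a/h$. Moreover,
$$|g_a(\nabla_a\pi')-g_a(\nabla_a\pi)|\ge\sigma_ag_a(y_a)/r.\tag{6}$$
Indeed, if the two potential differences have opposite signs, the left side is at least $g_a(y_a)$. Otherwise, (1) bounds it below by $(1-(1-\sigma_a)^{1/r})g_a(y_a)$, and Bernoulli's inequality applies.

The flow $q'-q$ is a circulation, so $\sum_a(q'_a-q_a)\nabla_af=0$. Both $\nabla_af$ and $g_a(\nabla_a\pi')-g_a(\nabla_a\pi)$ have the sign of $\nabla_az$. Hence (6) and the hypothesis on $q'$ imply
$$\sum_a\sigma_ag_a(y_a)|\nabla_af|\le\frac\eta2\sum_ag_a(y_a)|\nabla_af|+rm\beta.$$
Call an arc *near* if $\sigma_a\le\eta$, and *far* otherwise. With $R=\sum_{a\text{ near}}g_a(y_a)|\nabla_af|$, we obtain
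$$\sum_{a\text{ far}}\sigma_ag_a(y_a)|\nabla_af|\le\eta R+2rm\beta.$$
On near arcs, $g_a(|\nabla_af|)\le g_a(y_a)$. On far arcs, $h\ge\eta$ and (1) give $g_a(|\nabla_af|)\le(\sigma_a/\eta)g_a(y_a)$. Therefore,
$$\mathcal E(f)\le2R+m\beta/\alpha.$$

A near arc satisfies $y_a\le2|\nabla_a\pi|\le2$, so $|\nabla_az|\le2\eta\le h$. One of its ends has $z>\theta$, so both have $z\ge\theta-h$. Also, $y_ag_a(y_a)\le4q_a\nabla_a\pi$ by (1). It follows that $R\le4(\eta/h)W(\theta-h)$, and hence
$$\mathcal E(f^\theta)\le\frac{W(\theta-h)}{24}+\frac1{4n^2}.\tag{7}$$

*Step 3: Iteration.* By (5) and (7), we have $W(\theta+2h)\le W(\theta-h)/2+3/n^2$ for $\theta\ge0$. Using this for $\theta=0,3h,\dots,3(\lambda-1)h$ gives
$$W(3\lambda h-h)\le2^{-\lambda}mU+6/n^2\le7/n^2.$$
Inequality (7) then shows that $\mathcal E(f^{3\lambda h})<1/n^2$.

Suppose that $\max z\ge(3\lambda+1)h$. Then $f^{3\lambda h}$ takes both values $0$ and $1$. Since $G$ is connected, it changes by at least $1/n$ along some arc. This gives $\mathcal E(f^{3\lambda h})\ge g_a(1/n)/n\ge1/n^2$, a contradiction.

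Negating all loads, flows, and potentials bounds $-\min z$ in the same way. Thus $\operatorname{osc}z\le8\lambda h=3072\,r\lambda\alpha$. □

## 4. An Approximation Scheme

We now assume that a tree decomposition of width $w$ is given. For fixed $w$, it can be computed in linear time (Bodlaender 1996). We describe each sized part of the network by a coarse outer approximation of its boundary behavior. Every state added by this approximation will be explained by small errors in the physical equations, so that Theorem 3.3 applies.

### 4.1. Pieces and Traces

A *piece* is a set $H\subseteq V\cup A$. A node touches itself, and an arc touches its two ends. Let $V(H)$ be the set of nodes touched by elements of $H$. The *boundary* $\partial H$ consists of the nodes that are touched both by an element of $H$ and by an element outside $H$. Put $k=3w+3$.

**Lemma 4.1.** *In polynomial time, one can compute a binary tree of pieces of height $L=O(\lambda)$ with the following properties. The root is $V\cup A$, the leaves are the singletons, each inner piece is the disjoint union of its two children, and every boundary has at most $k$ nodes.*

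*Proof.* A tree decomposition of width $w$ can be converted into a rooted binary one of width at most $3w+2$ and depth $O(\log n)$ (Bodlaender and Hagerup 1998). Assign each element to one bag containing the nodes that it touches.

At each bag, merge its own elements along a balanced binary tree, merge the pieces of its children, and then merge the two results. Empty pieces are omitted. Every piece created at a bag has its boundary in that bag. The height is $O(\log n+\log m)$. □

**Definition 4.2.** Fix sizes for the arcs of $H$. An *$(\alpha,\beta)$-configuration* of $H$ consists of flows $q\in\mathbb R^{A\cap H}$ and of potentials, loads, and leaks $\pi,b,\ell\in\mathbb R^{V(H)}$ such that:

(a) $|q_a-g_a(\nabla_a\pi)|\le\alpha|g_a(\nabla_a\pi)|+\beta$ for all arcs $a\in H$.

(b) $(1+\alpha)\underline b_v\le b_v\le(1+\alpha)\bar b_v$ for $v\in H$, and $b_v=0$ for $v\notin H$.

(c) $\|\ell\|_1\le\beta$, and $F:=b+\ell-\operatorname{div}q$ vanishes outside $\partial H$.

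A *trace* of the configuration is a triple $(\pi|_{\partial H},F|_{\partial H},\Phi)$ with a set of flags $\Phi\subseteq\{+,-\}$. The flag $+$ is allowed only if some node $u\in H$ has $\pi_u\ge\bar\pi_u+\varepsilon-\alpha$. The flag $-$ is allowed only if some node $v\in H$ has $\pi_v\le\underline\pi_v-\varepsilon+\alpha$. The set of all traces of $(\alpha,\beta)$-configurations is $\mathcal T(H;\alpha,\beta)$.

These sets grow with $\alpha$ and $\beta$. We extend loads, leaks, and the vectors $F$ by zero where needed.

Let $H$ have children $H_1$ and $H_2$. Two triples $(x^i,F^i,\Phi^i)$ on their boundaries are *compatible* if $x^1=x^2$ on $\partial H_1\cap\partial H_2$ and $F^1+F^2$ vanishes outside $\partial H$. Their *join* consists of the potentials on $\partial H$, the vector $F^1+F^2$, and the flags $\Phi^1\cup\Phi^2$.

Since $V(H_1)\cap V(H_2)=\partial H_1\cap\partial H_2$, configurations with compatible traces can be combined by adding their loads and leaks. Hence
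$$\text{joins of traces in }\mathcal T(H_1;\alpha,\beta)\text{ and }\mathcal T(H_2;\alpha,\beta)\text{ lie in }\mathcal T(H;\alpha,2\beta).\tag{8}$$
Note that the relative error $\alpha$ does not increase.

### 4.2. Rounding of Traces

We use the parameters
$$\delta=\frac{\varepsilon}{16000\,r\lambda(L+2)},\qquad\tau=\frac{\delta}{5^{L+1}kmn^2},\qquad\kappa=\frac12\Big(\frac{\tau}{2U}\Big)^r.$$
Every available law $g$ satisfies
$$|y'-y|\le\delta|y|+2\kappa\quad\Longrightarrow\quad|g(y')-g(y)|\le\delta|g(y)|+\tau.\tag{9}$$
Indeed, changing $y$ by at most $\delta|y|$ changes $g(y)$ by at most $\delta|g(y)|$, by (1). A further change by at most $2\kappa$ contributes at most $2g(2\kappa)\le\tau$, by subadditivity and (1).

For $s>0$, let $\mathcal G(s)=\{0\}\cup\{\pm s(1+\delta)^i:i=0,1,\dots\}$. For a boundary $S$, consider the polytope
$$\Omega_S=\{(x,F)\in[-1,2]^S\times\mathbb R^S:|F(Z)|\le6mU\text{ for all }Z\subseteq S\}.$$
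Subdivide it by all hyperplanes of the forms
$$x_v\in\delta\mathbb Z,\qquad x_u-x_v\in\mathcal G(\kappa)\quad(u\ne v),\qquad F(Z)\in\mathcal G(\tau)\quad(\emptyset\ne Z\subseteq S).$$
A *cell* is a closed full-dimensional region of this subdivision together with a set of flags. For $S=\emptyset$, the cells are the four sets of flags. Any two points of a cell satisfy
$$|x'_v-x_v|\le\delta,\qquad|(x'_u-x'_v)-(x_u-x_v)|\le\delta|x_u-x_v|+\kappa,\tag{10}$$
$$|F'(Z)-F(Z)|\le\delta|F(Z)|+\tau.\tag{11}$$

We have $1/\delta=O(\lambda^2/\varepsilon)$. Both $\log(1/\kappa)$ and $\log(mU/\tau)$ are $O(\lambda+\log(1/\varepsilon))$. Thus only $2^{O(k)}(\lambda/\varepsilon)^3$ hyperplanes meet $\Omega_S$. As the dimension is at most $2k$, the number of cells is at most
$$K=2^{O(w^2)}(\lambda/\varepsilon)^{18(w+1)}.\tag{12}$$

The next lemma shows that any movement within a cell is absorbed by small errors inside the piece, however large the piece is. This is the reason for rounding all potential differences and all subset sums of the flows.

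**Lemma 4.3.** *Let $\alpha\le1/2$. A cell that meets $\mathcal T(H;\alpha,\beta)$ is contained in $\mathcal T(H;\alpha+4\delta,2\beta+k\tau)$.*

*Proof.* We may assume that $S=\partial H$ is nonempty. Let $(q,\pi,b,\ell)$ have the trace $(x,F,\Phi)$ in the cell, and let $(x',F',\Phi)$ be another point of the cell.

We first adjust the potentials by a McShane-type Lipschitz extension. The function
$$\chi(y)=\min\Big\{\delta,\ \min_{u\in S}\big(x'_u-x_u+\delta|y-x_u|\big)\Big\}$$
is $\delta$-Lipschitz. By (10), we have $|\chi|\le\delta$ and $|\chi(x_v)-(x'_v-x_v)|\le\kappa$ for $v\in S$. Set $\pi'_v=x'_v$ on $S$ and $\pi'_v=\pi_v+\chi(\pi_v)$ elsewhere. Then
$$|\pi'_v-\pi_v|\le\delta,\qquad|\nabla_a\pi'-\nabla_a\pi|\le\delta|\nabla_a\pi|+2\kappa.\tag{13}$$

To adjust the flows, form an undirected network on $V(H)$ and one additional node $o$. Give each arc of $H$ the capacity $\delta|q_a|$. Join $o$ to every node $v$ by a load edge of capacity $\delta|b_v|$ and a leak edge of capacity $\delta|\ell_v|$. For $v\in S$, increase the latter capacity by $\tau$. For every $Y\subseteq V(H)$, the definition of $F$ gives
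$$|F(Y)|\le\sum_{v\in Y}(|b_v|+|\ell_v|)+\sum_{\substack{a\in A\cap H\text{ with exactly}\\\text{one end in }Y}}|q_a|.$$
By (11), the capacity of the cut around $Y$ is therefore at least $|F'(Y)-F(Y)|$. This also holds if $Y\cap S=\emptyset$, since the difference is then zero.

By the theorem of Gale (1957), this cut condition guarantees a flow within the capacities whose net inflow at each $v\in V(H)$ is $F'_v-F_v$. Adding it to $(q,b,\ell)$ yields $(q',b',\ell')$ with $F'=b'+\ell'-\operatorname{div}q'$ and
$$|q'_a-q_a|\le\delta|q_a|,\qquad|b'_v-b_v|\le\delta|b_v|,\qquad\|\ell'\|_1\le2\beta+k\tau.$$
This proves Conditions (b) and (c) with the new parameters. The flags remain allowed by (13).

For Condition (a), write $p=g_a(\nabla_a\pi)$ and $p'=g_a(\nabla_a\pi')$. By (9) and (13), we have $|p'-p|\le\delta|p|+\tau$. Therefore,
$$|q'_a-p'|\le\delta|q_a|+|q_a-p|+|p-p'|\le\big(\alpha+\tfrac52\delta\big)|p|+2\beta+\tau.$$
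Finally, $|p|\le(|p'|+\tau)/(1-\delta)$ and $(\alpha+\frac52\delta)/(1-\delta)\le\alpha+4\delta\le1$. Hence $|q'_a-p'|\le(\alpha+4\delta)|p'|+2\beta+2\tau$. □

### 4.3. The Algorithm

To every sized piece $H$ of the tree in Lemma 4.1, we assign a set $\Sigma(H)$ of cells, called its *signature*.

- For a node $v$, the signature consists of the cells that meet $\mathcal T(\{v\};0,0)$.
- For an arc $a=(u,v)$, consider every closed interval $I$ between consecutive points of $\mathcal G(\kappa)$ that meets $[-3,3]$. Compute a closed rational interval $J_I\supseteq g_a(I)$ whose ends are within $\tau$ of those of $g_a(I)$. The signature consists of the cells without flags that contain a point with $x_u-x_v\in I$ and $F_v=-F_u\in J_I$, for some $I$.
- For an inner piece, the signature is $\Sigma(H_1)\ast\Sigma(H_2)$. This is the set of cells that contain the join of two compatible points, taken from a cell of $\Sigma(H_1)$ and a cell of $\Sigma(H_2)$.

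All these conditions are linear feasibility problems. In particular, the operation $\ast$ requires at most $K^3$ linear programs. It depends on the sizing only through the two signatures.

A sizing is *accepted* if the signature of the root does not contain the cell $\{+,-\}$.

**Lemma 4.4.** *Every accepted sizing is $\varepsilon$-feasible.*

*Proof.* Suppose that the sizing is not $\varepsilon$-feasible, and take a witness with nodes $u$ and $v$ from Lemma 2.4. Its restriction to a piece $H$ is a $(0,0)$-configuration. Give it the flag $+$ if $u\in H$ and the flag $-$ if $v\in H$.

All potentials lie in $[-1,2]$, so $|q_a|\le3U$. Each coordinate of $F$ is a signed sum of flows on arcs incident to the corresponding node. Thus $\|F\|_1\le6mU$, and the trace lies in some cell.

At a leaf, this cell belongs to the signature by construction. At an inner piece, the trace is the join of the traces of the children, so the same follows by induction. The signature of the root therefore contains $\{+,-\}$. □

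Put $\alpha_j=4(j+2)\delta$ and $\beta_j=5^{j+1}k\tau$ for $0\le j\le L$.

**Lemma 4.5.** *If $H$ has height at most $j$, then every cell of $\Sigma(H)$ is contained in $\mathcal T(H;\alpha_j,\beta_j)$.*

*Proof.* At a leaf, every cell of the signature meets $\mathcal T(H;\delta,2\tau)$. For arcs, this follows from (9). Lemma 4.3 then gives the claim for $j=0$.

At an inner piece, every cell of the signature meets $\mathcal T(H;\alpha_{j-1},2\beta_{j-1})$, by induction and (8). Apply Lemma 4.3 and use $4\beta_{j-1}+k\tau\le\beta_j$. □

**Lemma 4.6.** *Every feasible sizing is accepted.*

*Proof.* Suppose that a feasible sizing is not accepted. Put
$$\alpha=\alpha_L=\frac{\varepsilon}{4000\,r\lambda},\qquad\beta=\beta_L=\frac{\delta}{mn^2}\le\frac{\alpha}{4mn^2}.$$
By Lemma 4.5, the whole network has an $(\alpha,\beta)$-configuration $(q,\pi,b,\ell)$ and nodes $u,v$ with
$$\pi_u-\pi_v\ge\bar\pi_u-\underline\pi_v+2\varepsilon-2\alpha.\tag{14}$$

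Here $\operatorname{div}q=b+\ell$. The vector $b/(1+\alpha)$ respects the node capacities, and its entries sum to at most $\beta$ in absolute value. Shrinking the entries of the dominating sign yields $b'\in B$ with
$$\Big\|b'-\frac{\operatorname{div}q}{1+\alpha}\Big\|_1\le2\beta.$$
Route this balanced difference along a spanning tree, which needs at most $\beta$ units on each arc. Adding the result to $q/(1+\alpha)$ gives a flow $q'$ with $\operatorname{div}q'=b'$ and
$$|q'_a-g_a(\nabla_a\pi)|\le2\alpha|g_a(\nabla_a\pi)|+2\beta.$$
The sizing is feasible, so Theorem 3.3 applies with the parameters $2\alpha$ and $2\beta$. Together with (3) for tolerance zero, it yields
$$\pi_u-\pi_v\le\bar\pi_u-\underline\pi_v+6144\,r\lambda\alpha.$$
Since $6144\,r\lambda\alpha+2\alpha<2\varepsilon$, this contradicts (14). □

It remains to find a cheapest accepted sizing.

**Algorithm 1: ComputeSizing**

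**Input:** An instance, a tree decomposition, and $\varepsilon$.
**Output:** A sizing or the answer "infeasible".

1. Compute the tree of pieces and the cells of all boundaries.
2. For each leaf, compute the signature of every available size. A node has one signature, of cost zero. Keep one cheapest choice per signature.
3. Process the inner pieces from the bottom up. Combine every pair of entries of the two children by applying $\ast$ and adding the costs. Keep one cheapest partial sizing per signature.
4. Return a cheapest entry at the root whose signature does not contain $\{+,-\}$. If there is none, return "infeasible".

**Theorem 4.7.** *Consider an instance as in Section 2 that satisfies Assumption 2.1, together with a tree decomposition of width $w$. Let $K$ be given by (12).*

*(a) Algorithm 1 either correctly reports that no feasible sizing exists, or returns an $\varepsilon$-feasible sizing that costs no more than any feasible sizing. Its run time is $2^{O(K)}$ times a polynomial in the input length.*

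*(b) For a given sizing, one can correctly report either that it is $\varepsilon$-feasible or that it is not feasible, in time $K^{O(1)}$ times a polynomial in the input length.*

*Proof.* Costs are additive, and the signature of a piece is determined by those of its children. By induction, each table contains a cheapest partial sizing for every attainable signature. The algorithm thus finds a cheapest accepted sizing if there is one. Lemmas 4.4 and 4.6 prove correctness.

The cells are enumerated by inserting the hyperplanes one at a time and solving linear programs. There are fewer than $2(n+m)$ pieces, and each table has at most $2^K$ entries. Each operation $\ast$ takes time polynomial in $K$ and the input length. This proves (a). For a given sizing, every table has a single entry, which proves (b). □

For fixed $w$, Part (b) is polynomial in the input length, $\log U$, and $1/\varepsilon$. Part (a) is quasi-polynomial if $w$ is fixed and both $\log U$ and $1/\varepsilon$ are polylogarithmic in the size of the network.

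For homogeneous laws, the tolerance can be moved from the potential bounds to the node capacities.

**Corollary 4.8.** *Suppose in addition that all nodes have the same potential bounds and that $\psi_a(d,q)=R_{a,d}\,q|q|^{\rho-1}$ with a common exponent $\rho\ge1$.*

*(a) The sizing returned by Algorithm 1 is feasible for the scenario set $B/(1+2\varepsilon)$.*

*(b) Let the sizing be fixed, and let each of the $2n$ capacities $\bar b_v$ and $|\underline b_v|$ have a finite upper limit and a nonnegative price. Within the time bound of Theorem 4.7(a), one can compute capacities for which the sizing is feasible and whose revenue is at least $1-3\varepsilon$ times the maximum.*

*Proof.* Here, $\varepsilon$-feasibility means that $\operatorname{osc}\pi(b)\le1+2\varepsilon$ on $B$. Dividing a scenario by $1+2\varepsilon$ divides its potential differences by $(1+2\varepsilon)^\rho$. This proves (a).

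For (b), restrict each capacity to multiples of $\varepsilon/(2n)$ times its limit. Rounding down preserves feasibility. Setting one capacity to its limit and all others to zero is feasible, so each of the $2n$ roundings loses at most a fraction $\varepsilon/(2n)$ of the optimum.

Now let the node leaves in Algorithm 1 choose their capacities, with negative revenue as cost. Lemmas 4.4 and 4.6 apply to every choice. Dividing the computed capacities by $1+2\varepsilon$ makes them feasible, and $(1-\varepsilon)/(1+2\varepsilon)\ge1-3\varepsilon$. □

## 5. Lower Bounds

We show that the exponential gap between the two parts of Theorem 4.7 is inherent. Fix a rational $\rho\ge1$, and put $\varphi(y)=\operatorname{sign}(y)|y|^{1/\rho}$. All arcs in this section obey $q_a=C_a\varphi(\nabla_a\pi)$ with a *conductance* $C_a>0$. The gas law is the case $\rho=2$. We no longer normalize the units.

We first show that such networks can compute convex combinations. An *averaging circuit* has three kinds of nodes.

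- The *ground* $o$ has the ideal value zero.
- A *source* $v$ has a load $b_v\in[-1,1]$. It is joined to $o$ by an arc of conductance $C\in\{1,2\}$, and its ideal value is $\varphi^{-1}(b_v/C)$.
- A *divider* has no load and is joined to two earlier nodes. It has a weight $\theta\in[0,1]$. If the two nodes have the ideal values $x$ and $y$, its ideal value is $\theta x+(1-\theta)y$.

The capacities of $o$ are large enough to balance all loads of the sources. The ground and the sources have depth zero. The depth of a divider exceeds the larger depth of its inputs by one.

Let $1/\zeta$ be a positive integer. For a divider of depth $j$, approximate $\theta^{1/\rho}$ and $(1-\theta)^{1/\rho}$ to within $\zeta$ by multiples of $\zeta$ in $[\zeta,1]$. The conductances of its two input arcs are these numbers times $\zeta^j$.

**Lemma 5.1.** *Consider an averaging circuit with $m$ arcs and depth at most $J$, and set $\pi_o=0$. In every scenario, each potential differs from its ideal value by at most $4\rho m(J+1)\zeta$.*

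*Proof.* Suppose that the maximum potential is positive. The set of nodes attaining it has positive outflow and hence contains a source $v$. No arc carries flow into $v$, so $\varphi(\pi_v)\le b_v\le1$. By symmetry, all potentials lie in $[-1,1]$. On $[-2,2]$, we have $|\varphi|\le2$, and all difference quotients of $\varphi$ are at least $1/(2\rho)$.

Let $v$ be a divider of depth $j$ with inputs $u$ and $u'$. All its other arcs have conductance at most $\zeta^{j+1}$. Dividing its balance equation by $\zeta^j$ gives
$$\big|\theta^{1/\rho}\varphi(\pi_v-\pi_u)+(1-\theta)^{1/\rho}\varphi(\pi_v-\pi_{u'})\big|\le2m\zeta.$$
As a function of $\pi_v\in[-1,1]$, the expression inside the absolute value has difference quotients of at least $1/(2\rho)$. It vanishes at $\theta\pi_u+(1-\theta)\pi_{u'}$. Hence $\pi_v$ is within $4\rho m\zeta$ of that value.

In the same way, each source is within $4\rho m\zeta$ of its ideal value. Convex combinations do not increase the maximum error, so induction on the depth completes the proof. □

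We reduce from minimum vertex cover, which is NP-hard. Under the exponential time hypothesis (ETH), it cannot be solved in time $2^{o(N)}$ on graphs with $N$ edges and no isolated vertices (Impagliazzo et al. 2001).

**Theorem 5.2.** *Fix a rational $\rho\ge1$ and an integer $w\ge5$, and put $t=\lfloor(w-3)/2\rfloor$. Consider the task of Theorem 4.7(a) on instances with exponent $\rho$, treewidth at most $w$, at most two sizes per arc, node-dependent potential bounds, and $\lambda=O(\log^2n)$.*

*(a) Unless P = NP, it cannot be solved in time polynomial in the input length and $1/\varepsilon$.*

*(b) Under ETH, it cannot be solved in time $2^{o(\varepsilon^{-t/2})}$ times a polynomial in the input length. The same holds with the factor $\exp(O((\lambda/\varepsilon)^c))$, for every $c<t/2$.*

*Proof.* Let $\Gamma$ be a graph with $N\ge2$ edges and no isolated vertices. Let $M$ be the smallest power of two with $M^t\ge N$. Identify the edges of $\Gamma$ with distinct vectors $e\in\{1,\dots,M\}^t$, and put $\gamma=1/(8tM^2)$.

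*Step 1: Directions.* For $j=1,\dots,M$, define $\omega_j\in\mathbb R^M$ by
$$\omega_j(i)=\frac{i-j+1/2}{\nu_j},\qquad\nu_j=\sum_{i=1}^M\Big|i-j+\frac12\Big|\in\Big[\frac{M^2}4,\frac{M^2}2\Big].$$
Then $\|\omega_j\|_1=1$. For $j<j'$, the $j$th entries of $\omega_j$ and $\omega_{j'}$ have opposite signs and absolute values of at least $1/M^2$. Hence
$$\|\omega_j+\omega_{j'}\|_1\le2-2/M^2.\tag{15}$$

*Step 2: The circuit.* For each $s=1,\dots,t$, create $M$ sources of conductance one. Their ideal values $z^s$ range over $[-1,1]^M$. Two complete binary trees of dividers, with the same order of leaves, compute the *ports*
$$X_s=\frac1M\sum_iz^s_i,\qquad Y_s=\frac2{M(M+1)}\sum_ii\,z^s_i.$$
Each $\langle\omega_j,z^s\rangle$ is a linear combination of $X_s$ and $Y_s$ with coefficients in $[-4,4]$. Thus
$$S_e^\pm=\frac1{16t}\sum_{s=1}^t\big(4X_s+4Y_s\pm\langle\omega_{e_s},z^s\rangle\big)$$
is a convex combination of the ports and the ground.

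For every vertex $i$ of $\Gamma$, create a further source with ideal value $y_i$. Its arc to the ground has conductance one at cost zero or conductance two at cost one. In the first case, $y_i$ ranges over $[-1,1]$. In the second case, $|y_i|\le1/2$, and we call $i$ *selected*. All other arcs have a single size of cost zero.

For every edge $e=\{i,j\}$, two separate chains of $2t+1$ dividers compute the *probes*
$$P_e^+=(1-\gamma)S_e^++\gamma y_i,\qquad P_e^-=(1-\gamma)S_e^-+\gamma y_j.$$
The circuit has $\Theta(N)$ nodes and arcs, and its depth is at most $J=\log_2M+2t+1$. Choose $1/\zeta=\lceil64\rho m(J+1)/\gamma\rceil$. By Lemma 5.1, all potentials are within $\gamma/16$ of their ideal values. The construction takes polynomial time, and $\lambda=O(J\log(1/\zeta))=O(\log^2N)$.

Delete the ground and the $2t$ ports. The chains and the vertex sources then form a forest. Each other component is a subgraph of two complete binary trees glued along corresponding leaves, which is a series-parallel graph. This yields a tree decomposition of width at most $2t+3\le w$.

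*Step 3: Potential bounds.* Put $T_0=(1-\gamma)/8$ and $T=T_0+7\gamma/4$. The probes $P_e^+$ receive the bounds $[-2,T/2]$, the probes $P_e^-$ receive $[-T/2,2]$, and all other nodes receive $[-2,2]$. All potential differences are at most two. By (3), a sizing is therefore feasible if and only if the potential difference from any $P_e^+$ to any $P_{e'}^-$ never exceeds $T$.

The maximum of $S_e^+-S_{e'}^-$ over all scenarios is
$$\frac1{16t}\sum_{s=1}^t\|\omega_{e_s}+\omega_{e'_s}\|_1.$$
It equals $1/8$ if $e=e'$, and it is at most $1/8-\gamma$ otherwise, by (15). Consequently, the maximum ideal value of $P_e^+-P_{e'}^-$ equals $T_0+2\gamma$ if $e=e'$ and neither end of $e$ is selected. In all other cases, it is at most $T_0+3\gamma/2$.

Actual and ideal differences deviate by at most $\gamma/8$. Thus the sizing is feasible if the selected vertices form a cover. Otherwise, some difference is at least $T+\gamma/8$. Since $\Delta=4$, such a sizing is not $\varepsilon$-feasible for $\varepsilon=\gamma/128$.

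An algorithm for the task in Theorem 4.7(a) therefore returns a minimum vertex cover. Both claims follow from $1/\varepsilon=\Theta(N^{2/t})$ and $\lambda=O(\log^2N)$. □

## 6. Conclusion

Under Assumption 2.1, feasibility for all scenarios makes a potential network well conditioned, whatever its topology. On networks of bounded treewidth, this allows the infinite scenario set to be handled by coarse boundary signatures. We obtained a sizing of at most optimal cost, feasible up to a tolerance $\varepsilon$, in time $\exp((\lambda/\varepsilon)^{O(w)})$ times a polynomial for fixed $w$. The linear dependence of the exponent on $w$ is necessary under ETH.

These are complexity results. The constants are large, and we have not implemented the algorithm. It remains open whether the sizing task can be solved in polynomial time when both $w$ and $\varepsilon$ are fixed, since Theorem 5.2 does not exclude this. Our lower bounds also leave open whether a fully polynomial scheme exists for treewidth two, three, or four. Finally, Theorem 3.3 concerns passive networks, and an extension to valves or compressors would need a new argument.
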